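# Sharp limits on the actual error of adaptive Kalman filters with accurate noise covariance estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

What accurate noise covariance estimates guarantee about the actual error of an adaptive Kalman filter is determined, up to constant factors, for linear Gaussian systems of fixed dimensions with positive definite noise covariances. The estimates may be arbitrary functions of the measurements that are at least $D$ steps old. Their relative error is at most $\delta\le\bar\delta<1$ on every sample path. The mismatch recursion used by Moghe, Akella and Zanetti then indicates a relative excess mean square error of $O(\delta^2)$. The true worst case, over such estimates and over systems whose optimal filter has memory at most $M$, is shown to be of order $\delta^2M$ when $D=0$. When $D\ge1$, it is of order $\delta^2+\delta^4M/D$ with two or more states and $\delta^2$ with one state. For $D\le1$, the memory-dependent lower bounds hold on time-invariant systems, for filters that are unbiased, are exponentially stable, and report exactly the optimal prediction covariance. If the optimal filter is only known to forget at the rate $1/k$, estimates with relative error of order $k^{-\alpha}$ guarantee asymptotic optimality exactly when $\alpha>1/2$ without delay, and exactly when $\alpha>1/4$ with one step of delay. The lower bounds use constructed estimates and do not concern any particular published estimator.

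## 1 Introduction

The Kalman filter [1] is optimal when it is supplied with the true noise covariance matrices (CMs). The effect of incorrect deterministic CMs is well understood [2–5]. A linear mismatch recursion gives the error covariance, and inflated CMs give a conservative filter [3, Chapter 7]. As for weighted least squares [6], a relative error $\delta$ in the CMs costs only a factor $1+O(\delta^2)$, whatever the system.

An adaptive Kalman filter (AKF) instead obtains its CMs from the measurements, for example by correlation methods [7, 8]. Convergent filters are known for detectable time-invariant systems [9], and asymptotically efficient ones for a hidden autoregression [10]. For uniformly observable and controllable linear time-varying (LTV) systems, Moghe, Akella and Zanetti [11] use Riemannian optimization to keep the estimates positive definite. They deduce exponential stability from positive definiteness, and convergence of the state error covariance from convergence of the estimates. Neither deduction uses anything else about the estimator. In the second, the mismatch recursion is evaluated along the adaptive gains and is identified with the actual error covariance.

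This identification is not exact, because the gains depend on the noise, a difficulty also noted in Ref. [12]. The closest earlier work is in radar tracking. There, evaluating a CM at the current measurement is known to bias the filter, and the remedy is to evaluate it at the prediction [13]. In regression, adaptively chosen covariates can inflate the least squares error by a factor that grows with the dimension [14]. These results leave open whether the conclusions of Ref. [11] can be strengthened to a guarantee on the actual error, at least when the estimates are accurate and use only past measurements.

In this paper, the best such guarantee is found. Let the estimates have relative error at most $\delta\le\bar\delta<1$ on every path and delay $D$, and let the optimal filter halve the effect of an initial error within $M$ steps. For Gaussian noise, positive definite CMs and fixed dimensions, the worst relative excess error has the following order (Theorem 11).

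| | One state | Two or more states |
|---|---|---|
| $D=0$, as in Ref. [11] | $\delta^2M$ | $\delta^2M$ |
| $D\ge1$ | $\delta^2$ | $\delta^2+\delta^4M/D$ |

The first row quantifies the known bias mechanism. The second row is the main contribution and appears to be new. One step of delay restores the classical order for a scalar state. With two states, no fixed accuracy, delay or inflation factor keeps the actual error within a system-independent multiple of the optimal or the reported error.

Uniform observability is then replaced by a polynomial forgetting condition. The critical convergence rate of the estimates is shown to be $k^{-1/2}$ without delay and $k^{-1/4}$ with one step of delay (Theorem 13). The latter exponent comes from a product of two first-order errors, as it does in semiparametric estimation [15]. These results do not contradict the limit theorem of Ref. [11] for a fixed uniformly observable system. They bound what can be deduced from positive definiteness and accuracy alone.

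Section 2 defines the filter and its excess error, and Section 3 constructs the unfavorable estimates. The matching upper bounds and the main theorems are in Section 4. Section 5 evaluates the construction numerically, and Section 6 lists what remains open.

*Notation:* The Euclidean norm is $|z|$, the spectral norm is $\|\cdot\|$, and $|z|_P^2=z^TP^{-1}z$ for $P\succ0$. The $\sigma$-field generated by $y_1,\dots,y_k$ is $\mathcal Y_k$, which is trivial for $k\le0$. A number $\bar\delta<1$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\bar\delta$ and the dimensions $n,p$. The relation $X\asymp Y$ means $cY\le X\le CY$.

## 2 Adaptive Filter Formulation

### 2.1 Problem Formulation

Consider the system
$$
x_k=F_kx_{k-1}+w_k,\qquad y_k=H_kx_k+v_k,\qquad k\ge1, \tag{1}
$$
wherein $x_k\in\mathbb R^n$, $y_k\in\mathbb R^p$, and $F_k,H_k$ are known and deterministic. Known inputs can be subtracted and are omitted.

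**Assumption 1.** The vectors $x_0\sim\mathcal N(0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$ are independent, and their CMs are positive definite.

Time-varying CMs are allowed only for convenience. Replacing $x_k$ by $Q_k^{-1/2}x_k$ and $y_k$ by $R_k^{-1/2}y_k$ makes them constant, as in Ref. [11]. This does not change the delay, accuracy, excess error or memory defined below.

**Definition 2.** A *tuning* consists of a deterministic matrix $\hat P_0$ and estimates $(\hat Q_k,\hat R_k)_{k\ge1}$, all symmetric. It has *delay* $D\ge0$ if $(\hat Q_k,\hat R_k)$ is $\mathcal Y_{k-D}$-measurable. For a nonincreasing positive sequence with $\delta:=\delta_0\le\bar\delta$, it has *accuracy* $(\delta_k)$ if $(1-\delta)P_0\preceq\hat P_0\preceq(1+\delta)P_0$ and, on every path,
$$
(1-\delta_k)Q_k\preceq\hat Q_k\preceq(1+\delta_k)Q_k,\qquad
(1-\delta_k)R_k\preceq\hat R_k\preceq(1+\delta_k)R_k .
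$$
Accuracy $\delta$ means $\delta_k\equiv\delta$.

Multiplying a tuning by a positive constant leaves the Kalman gains unchanged. Estimates with any floor and ceiling relative to the true CMs are therefore covered for some $\bar\delta<1$.

### 2.2 Adaptive Kalman Filter

Starting from $\hat x_0=0$, the AKF is
$$
\begin{aligned}
\hat\Pi_k&=F_k\hat P_{k-1}F_k^T+\hat Q_k, & \hat S_k&=H_k\hat\Pi_kH_k^T+\hat R_k,\\
\hat K_k&=\hat\Pi_kH_k^T\hat S_k^{-1}, & \hat P_k&=\hat\Pi_k-\hat K_k\hat S_k\hat K_k^T,\\
\hat\nu_k&=y_k-H_kF_k\hat x_{k-1}, & \hat x_k&=F_k\hat x_{k-1}+\hat K_k\hat\nu_k .
\end{aligned}\tag{2}
$$
The same symbols without hats refer to the optimal filter, whose estimate is $x_k^o$. Its innovation $\nu_k\sim\mathcal N(0,S_k)$ is independent of $\mathcal Y_{k-1}$, and its error $x_k-x_k^o\sim\mathcal N(0,P_k)$ is independent of $\mathcal Y_k$.

Let $A_k=(I-K_kH_k)F_k$ and $\Phi_{k,j}=A_k\cdots A_{j+1}$, with $\Phi_{k,k}=I$. Define $\hat A_k$ and $\hat\Phi_{k,j}$ in the same way. With $d_k=\hat x_k-x_k^o$ and $\Delta_k=\hat K_k-K_k$, subtraction gives $d_0=0$ and
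$$
\hat\nu_k=\nu_k-H_kF_kd_{k-1},\qquad
d_k=\hat A_kd_{k-1}+\Delta_k\nu_k=A_kd_{k-1}+\Delta_k\hat\nu_k. \tag{3}
$$

### 2.3 Excess Error and Memory

The mismatch recursion, which Ref. [11] uses in predictor form, starts from $\tilde P_0=P_0$ and reads
$$
\tilde P_k=(I-\hat K_kH_k)(F_k\tilde P_{k-1}F_k^T+Q_k)(I-\hat K_kH_k)^T+\hat K_kR_k\hat K_k^T. \tag{4}
$$
Its solution is called the *formal* covariance here. The *actual* error matrix is
$$
\Sigma_k=E[(x_k-\hat x_k)(x_k-\hat x_k)^T]=P_k+E[d_kd_k^T].
$$
It is finite because each gain has a deterministic bound.

**Definition 3.** The *excess error* and the *forgetting factors* are
$$
\mathcal E_k=\mathrm{Tr}\{P_k^{-1}\Sigma_k\}-n=E|d_k|_{P_k}^2,\qquad
\gamma_{k,j}=\|P_k^{-1/2}\Phi_{k,j}P_j^{1/2}\| .
$$
The system has *memory at most* $M$ if $\gamma_{j+M,j}\le1/2$ for all $j\ge0$.

The forgetting factors are submultiplicative. They are at most one because $A_kP_{k-1}A_k^T\preceq P_k$. A uniformly observable system with bounded matrices and constant positive definite CMs has finite memory, since its optimal filter is exponentially stable with $P_k$ bounded above and below [16].

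## 3 Sign-Modulated Covariance Estimates

The construction multiplies the optimal gain by $1\pm\eta$, with signs that are correlated with the residual. The resulting offset accumulates in a slowly forgotten state.

### 3.1 A Slow State and a Fast State

Let $1\ge g_0\ge g_1\ge\dots>0$ satisfy $g_{k-1}-g_k\le g_{k-1}^2/16$, and let $q_k=(g_k/2,\,1/4)^T$. Consider the system given by
$$
F=\begin{bmatrix}1&0\\0&\tfrac12\end{bmatrix},\quad
H=\begin{bmatrix}1&1\end{bmatrix},\quad
Q_k=\begin{bmatrix}g_k-g_{k-1}&0\\0&\tfrac34\end{bmatrix}+q_{k-1}q_{k-1}^T,\quad
R_k=3-g_k, \tag{5}
$$
with $P_0=\mathrm{diag}(g_0,1)-\frac14(g_0,1)^T(g_0,1)\succ0$. For constant $g_k$, a random walk and a Gauss–Markov process are observed through one sensor.

**Lemma 4.** For the system in Eq. (5),
$$
Q_k\succeq\tfrac12q_{k-1}q_{k-1}^T,\qquad
\tfrac1{16}\mathrm{diag}(g_{k-1}^2,1)\preceq Q_k\preceq\mathrm{diag}(g_{k-1}^2,1). \tag{6}
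$$
The optimal filter has $\Pi_k=\mathrm{diag}(g_k,1)$, $S_k=4$, $K_k=\frac14(g_k,1)^T$ and $\gamma_{k,k-1}^2\le1-g_k/16$.

*Proof.* Write $g=g_{k-1}$ and $q=q_{k-1}$. For $z\in\mathbb R^2$, the identity $gz_1=2q^Tz-z_2/2$ gives $g^2z_1^2\le8(q^Tz)^2+z_2^2/2$. Hence
$$
z^TQ_kz\ge(q^Tz)^2+\tfrac34z_2^2-\tfrac1{16}g^2z_1^2
\ge\tfrac12(q^Tz)^2+\tfrac12z_2^2\ge\tfrac1{16}(g^2z_1^2+z_2^2).
$$
The upper bound in Eq. (6) follows from $qq^T\preceq\mathrm{diag}(g^2/2,1/8)$.

Since $q_k=2FK_k$, induction gives $FP_{k-1}F^T=\mathrm{diag}(g,1/4)-qq^T$ and the stated $\Pi_k,S_k,K_k$. Finally, Eq. (6) implies $Q_k\succeq(g_k/16)\Pi_k$. As $(I-K_kH)\Pi_k(I-K_kH)^T\preceq P_k$,
$$
A_kP_{k-1}A_k^T=(I-K_kH)(\Pi_k-Q_k)(I-K_kH)^T\preceq(1-g_k/16)P_k. \tag{7}
$$
∎

### 3.2 Modulation of the Gain

Given an accuracy sequence, put $\eta_k=\delta_{k+1}/4$. Let $s_0=0$ and $s_k\in\{-1,1\}$ for $k\ge1$. Define $\hat P_0=P_0$ and
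$$
\hat Q_k=Q_k+\eta_{k-1}s_{k-1}q_{k-1}q_{k-1}^T,\qquad
\hat R_k=R_k-\frac{4\eta_ks_k}{1+\eta_ks_k}. \tag{8}
$$

**Lemma 5.** For every choice of signs, this tuning has accuracy $(\delta_k)$, and
$$
\hat\Pi_k=\Pi_k,\qquad \hat K_k=(1+\eta_ks_k)K_k .
$$

*Proof.* By Eq. (6), the relative error of $\hat Q_k$ is at most $2\eta_{k-1}\le\delta_k$. Since $R_k\ge2$ and $\eta_k\le1/4$, that of $\hat R_k$ is at most $8\eta_k/3\le\delta_k$.

Suppose that $F\hat P_{k-1}F^T=FP_{k-1}F^T-\eta_{k-1}s_{k-1}q_{k-1}q_{k-1}^T$, which holds for $k=1$. Then $\hat\Pi_k=\Pi_k$ and $\hat S_k=4/(1+\eta_ks_k)$. This gives the stated gain and $\hat P_k=P_k-4\eta_ks_kK_kK_k^T$, which continues the induction. ∎

### 3.3 Choice of the Signs

Let $\sigma=\operatorname{sgn}\nu_1$ and $s_1=s_2=1$. For $k\ge3$, two rules are considered:
$$
\text{Rule 0:}\quad s_k=\sigma\operatorname{sgn}\nu_k,\qquad\qquad
\text{Rule 1:}\quad s_k=-\sigma s_{k-1}\operatorname{sgn}\nu_{k-1}. \tag{9}
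$$
Rule 0 gives a tuning with delay 0, and Rule 1 gives one with delay 1. The factor $\sigma$ makes the signs even functions of the data. Then $\hat x_k$ is odd, so $E[x_k-\hat x_k]=0$ by the symmetry argument of Ref. [17].

Put $\mu_k=E[\sigma d_k]$ and $\mathbf e=(1,0)^T$. Jensen's inequality and the identity $P_k^{-1}=\Pi_k^{-1}+H^TH/R_k$ give
$$
\mathcal E_k\ge|\mu_k|_{P_k}^2,\qquad |\mathbf e|_{P_k}^2=1/g_k+1/R_k. \tag{10}
$$

**Lemma 6.** Let $\lambda=\sqrt{8/\pi}$. Let $\beta_k=\lambda\eta_k$ under Rule 0, and $\beta_k=\lambda\eta_k\eta_{k-1}(1+2g_{k-1})/8$ under Rule 1. For $k\ge3$,
$$
\mu_k=\beta_k\mathbf e+\Phi_{k,2}(\mu_2-\beta_3\mathbf e)+\sum_{j=3}^{k-1}(\beta_j-\beta_{j+1})\Phi_{k,j}\mathbf e. \tag{11}
$$

*Proof.* By Eq. (3) and Lemma 5,
$$
\mu_k=A_k\mu_{k-1}+\eta_kK_k\,E[\sigma s_k(\nu_k-HFd_{k-1})].
$$
Under Rule 0, $\sigma s_k=\operatorname{sgn}\nu_k$ is centered and independent of $d_{k-1}$. The expectation is therefore $E|\nu_k|=\lambda$.

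Under Rule 1, $\sigma s_k=-s_{k-1}\operatorname{sgn}\nu_{k-1}$ is independent of $\nu_k$. Moreover,
$$
d_{k-1}=\hat A_{k-1}d_{k-2}+\eta_{k-1}s_{k-1}K_{k-1}\nu_{k-1},
$$
wherein $\hat A_{k-1}d_{k-2}$ and $s_{k-1}$ are $\mathcal Y_{k-2}$-measurable. Thus $E[\sigma s_kd_{k-1}]=-\lambda\eta_{k-1}K_{k-1}$. Also $HFK_{k-1}=(1+2g_{k-1})/8$.

In both cases $\mu_k=A_k\mu_{k-1}+\beta_kK_k$. Since $F\mathbf e=\mathbf e$ and $H\mathbf e=1$, one has $A_k\mathbf e=\mathbf e-K_k$. Hence $\mu_k-\beta_k\mathbf e=A_k(\mu_{k-1}-\beta_k\mathbf e)$, and iteration gives Eq. (11). ∎

Under Rule 1, one perturbation of the gain leaves a known error of order $\eta$ in the fast state. The next perturbation is aligned with that error and produces an offset of order $\eta^2$, however small $g_k$ is.

**Proposition 7.** Let $g_k\equiv g$ and $\delta_k\equiv\delta$. The system in Eq. (5) is time-invariant and observable, with memory at most $\lceil24/g\rceil$. Under either rule the AKF is unbiased, is exponentially stable on every path, and satisfies $\hat\Pi_k=\Pi_k$. Nevertheless,
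$$
\liminf_{k\to\infty}\mathcal E_k\ge\frac{\delta^2}{2\pi g}\quad\text{(Rule 0)},\qquad
\liminf_{k\to\infty}\mathcal E_k\ge\frac{\delta^4}{2048\pi g}\quad\text{(Rule 1)}.
$$
The statements for Rule 0 also hold for a system with $n=p=1$.

*Proof.* The memory bound follows from $(1-g/16)^{24/g}\le e^{-3/2}<1/4$. The calculation in Eq. (7), with $\hat Q_k\succeq(1-\delta)Q_k$, gives
$$
\hat A_k\hat P_{k-1}\hat A_k^T\preceq\big(1-(1-\delta)g/16\big)\hat P_k .
$$
This proves stability, because $\hat P_k$ takes finitely many positive definite values. The sequence $\beta_k$ is a constant $\beta$, so $\mu_k\to\beta\mathbf e$ by Eq. (11). Eq. (10) gives $\liminf\mathcal E_k\ge\beta^2/g$, and $\eta=\delta/4$ gives the two bounds.

For one state, take $F=H=1$, $q=g/2$, $Q=q^2$, $R=4-g$ and $P_0=g-g^2/4$. Then $\Pi=g$, $S=4$, $K=g/4$ and $Q\ge(g/16)\Pi$. The arguments for Rule 0 apply with $\mathbf e=1$. ∎

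**Remark 8.** Multiply the tuning of Rule 1 by any $\Lambda\ge1/(1-\delta)$. The estimates then dominate the true CMs on every path, and the reported covariance is at most $2\Lambda P_k$ by Lemma 9(a) below. The gains are unchanged, so $\liminf_k\mathcal E_k$ still tends to infinity as $g\to0$. Inflation therefore does not make an adaptive filter conservative.

Also, $s_3,s_4,\dots$ are independent fair signs under both rules. Drawing them independently of the system would give a tuning with the same distribution, but with $\Sigma_k=E\tilde P_k\preceq(1+C\delta^2)P_k$ by Lemma 9(b). The distribution of the CM estimates thus does not determine the order of the excess error.

## 4 Error Analysis

The system is now arbitrary, subject to Assumption 1. Put $\kappa=(1+\delta)/(1-\delta)$ and
$$
\rho_k=\frac1{(1-\delta)^2}\Big(\delta_k^2+\sum_{j=0}^{k-1}(\delta_j^2-\delta_{j+1}^2)\gamma_{k,j}^2\Big). \tag{12}
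$$
These numbers are deterministic. For constant accuracy they all equal $\rho=\delta^2/(1-\delta)^2$.

### 4.1 Bounds along a Sample Path

The first lemma collects deterministic facts. Part (b) is a weighted form of the least squares efficiency bound [6]. Part (d) is an energy inequality of the kind used in worst-case analyses of least squares filters [18].

**Lemma 9.** On every path, a tuning of accuracy $(\delta_k)$ has the following properties.

(a) $(1-\delta)P_k\preceq\hat P_k\preceq(1+\delta)P_k$ and $(1-\delta)S_k\preceq\hat S_k$.

(b) $P_k\preceq\tilde P_k\preceq(1+\rho_k)P_k$.

(c) The gain errors satisfy
$$
\sum_{j=1}^k\hat\Phi_{k,j}\Delta_jS_j\Delta_j^T\hat\Phi_{k,j}^T\preceq\rho_kP_k,\qquad
\sum_{j=1}^k\Phi_{k,j}\Delta_j\hat S_j\Delta_j^T\Phi_{k,j}^T\preceq(1+\delta)\rho_kP_k .
$$

(d) For any vectors $\epsilon,w,v$, let $r=H_k(F_k\epsilon+w)+v$ and $\epsilon'=F_k\epsilon+w-\hat K_kr$. Then
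$$
|\epsilon'|_{\hat P_k}^2+|r|_{\hat S_k}^2\le|\epsilon|_{\hat P_{k-1}}^2+|w|_{\hat Q_k}^2+|v|_{\hat R_k}^2 .
$$

*Proof.* Each assertion depends only on the realized values of the tuning, so these values may be treated as deterministic. Call the model having them as its CMs the *frozen model*.

Let $\xi$ stack $x_0,w_1,v_1,\dots,w_k,v_k$, each whitened by its true CM. The covariance of $\xi$ is $I$ in the true model. In the frozen model it is a block diagonal matrix $\Omega$, whose blocks of time $j$ are within $\delta_j$ of the identity.

Fix $f\in\mathbb R^n$. The errors of the linear estimates of $f^Tx_k$ from $y_1,\dots,y_k$ are linear forms in $\xi$, and their coefficient vectors form an affine space. The vector $\ell$ of the optimal filter minimizes the squared norm on this space, with value $f^TP_kf$. The vector $\hat\ell$ of the filter in Eq. (2) minimizes the quadratic form of $\Omega$, with value $f^T\hat P_kf$. Comparing the minima proves the first part of (a). The second part follows from Eq. (2).

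Let $z=\hat\ell-\ell$. The optimality conditions are $z^T\ell=0$ and $z^T\Omega\hat\ell=0$. Hence
$$
|z|^2=z^T(I-\Omega)(\ell+z)\le|z|\,|(I-\Omega)\ell|+\delta|z|^2 .
$$
The part of $\ell$ belonging to times at most $j$ has squared norm $f^T\Phi_{k,j}P_j\Phi_{k,j}^Tf\le\gamma_{k,j}^2f^TP_kf$. Summation by parts gives $|(I-\Omega)\ell|^2\le(1-\delta)^2\rho_kf^TP_kf$. Therefore $|z|^2\le\rho_kf^TP_kf$. Since $f^T\tilde P_kf=|\hat\ell|^2=|\ell|^2+|z|^2$, part (b) follows.

The variable $f^Td_k=-z^T\xi$ has variance $|z|^2$ in the true model, wherein the $\nu_j$ are uncorrelated with covariances $S_j$. It has variance at most $(1+\delta)|z|^2$ in the frozen model, wherein the $\hat\nu_j$ are uncorrelated with covariances $\hat S_j$. Computing these variances from the two recursions in Eq. (3) proves (c).

Finally, the map $G:(\epsilon,w,v)\mapsto(\epsilon',r)$ satisfies
$$
G\,\mathrm{diag}(\hat P_{k-1},\hat Q_k,\hat R_k)\,G^T=\mathrm{diag}(\hat P_k,\hat S_k).
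$$
After whitening on both sides it has orthonormal rows, which proves (d). ∎

### 4.2 Error Accumulated over a Window

Let $u_k^2=E|d_k|_{\hat P_k}^2$. Then $u_0=0$ and $\mathcal E_k\le2u_k^2$.

For a tuning with delay $D\ge1$, a *block* is an integer interval $B=(\tau,t]$ with $t-\tau\le D$. On a block, define
$$
m_\tau=0,\qquad m_j=\hat A_jm_{j-1}+\Delta_j\nu_j,\qquad N_B=E|m_t|_{\hat P_t}^2 .
$$

**Lemma 10.** For $0\le a<b$,
$$
u_b\le\sqrt\kappa\,\gamma_{b,a}u_a+C\sqrt{\rho_b}+\sqrt{\kappa\rho_b\,(u_a^2-u_b^2+N)}, \tag{13}
$$
wherein $N$ may be chosen in either of two ways.

(i) For any delay, $N=C(b-a)$.

(ii) For $D\ge1$, $N=\sum_BN_B$ over any partition of $(a,b]$ into blocks. Moreover, $N_B\le C\rho_t$ for $B=(\tau,t]$.

*Proof.* By Eq. (3),
$$
d_b=\Phi_{b,a}d_a+\sum_{j=a+1}^b\Phi_{b,j}\Delta_j\hat\nu_j. \tag{14}
$$
The triangle inequality is applied in the norm $(E|\cdot|^2_{\hat P_b})^{1/2}$. By Lemma 9(a), the first term contributes at most $\sqrt\kappa\,\gamma_{b,a}u_a$.

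By Lemma 9(a,c), the block row with entries $\hat P_b^{-1/2}\Phi_{b,j}\Delta_j\hat S_j^{1/2}$ has norm at most $\sqrt{\kappa\rho_b}$. Thus, on every path and for any vectors $h_j$,
$$
\Big|\sum_{j=a+1}^b\Phi_{b,j}\Delta_jh_j\Big|_{\hat P_b}^2\le\kappa\rho_b\sum_{j=a+1}^b|h_j|_{\hat S_j}^2. \tag{15}
$$

(i) Apply Lemma 9(d) to the errors $\epsilon_j=x_j-\hat x_j$ and the actual noises, and sum over $j$. This gives
$$
E\sum_{j=a+1}^b|\hat\nu_j|_{\hat S_j}^2\le E|\epsilon_a|_{\hat P_a}^2-E|\epsilon_b|_{\hat P_b}^2+\frac{(n+p)(b-a)}{1-\delta}.
$$
Since $x_k-x_k^o$ is independent of $\mathcal Y_k$, one has $E|\epsilon_k|_{\hat P_k}^2=u_k^2+E\,\mathrm{Tr}\{\hat P_k^{-1}P_k\}$. The last term lies in $[0,n/(1-\delta)]$. Hence
$$
E\sum_{j=a+1}^b|\hat\nu_j|_{\hat S_j}^2\le u_a^2-u_b^2+C(b-a), \tag{16}
$$
and Eq. (15) with $h_j=\hat\nu_j$ proves the claim.

(ii) On a block $B=(\tau,t]$, all matrices of the AKF are $\mathcal Y_\tau$-measurable. By Eq. (3), $d_j=\hat\Phi_{j,\tau}d_\tau+m_j$ and $\hat\nu_j=h_j+r_j$, wherein
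$$
h_j=-H_jF_j\hat\Phi_{j-1,\tau}d_\tau,\qquad r_j=\nu_j-H_jF_jm_{j-1}.
$$

Consider first the predictable parts $h_j$. Given $\mathcal Y_\tau$, the vector $m_t$ is centered. Its conditional covariance is at most $\rho_tP_t$ by the first inequality of Lemma 9(c). Therefore $N_B\le C\rho_t$ and $u_t^2=E|\hat\Phi_{t,\tau}d_\tau|_{\hat P_t}^2+N_B$. Iterating Lemma 9(d) with $w=v=0$ gives
$$
\sum_{j\in B}|h_j|_{\hat S_j}^2\le|d_\tau|_{\hat P_\tau}^2-|\hat\Phi_{t,\tau}d_\tau|_{\hat P_t}^2 .
$$
The right side has expectation $u_\tau^2-u_t^2+N_B$. These expectations telescope over the blocks, and Eq. (15) yields the last term of Eq. (13).

It remains to bound $Z=\sum_{j=a+1}^b\Phi_{b,j}\Delta_jr_j$. On a block, the $r_j$ are the residuals of the filter $x_j^o+m_j$, which starts from $x_\tau^o$ and uses the gains $\hat K_j$. Given $\mathcal Y_\tau$, they are linear in the independent centered vectors $x_\tau-x_\tau^o$ and $(w_j,v_j)_{j\in B}$.

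If these vectors had covariances $\hat P_\tau,\hat Q_j,\hat R_j$, the $r_j$ would be uncorrelated with covariances $\hat S_j$. The true covariances are at most $(1-\delta)^{-1}$ times as large. Hence
$$
\mathrm{Cov}\big((r_j)_{j\in B}\mid\mathcal Y_\tau\big)\preceq(1-\delta)^{-1}\mathrm{diag}(\hat S_j)_{j\in B}.
$$
Because $\Phi_{b,j}$ is deterministic, the contributions of the blocks to $Z$ are martingale differences. By the second inequality of Lemma 9(c),
$$
E[ZZ^T]\preceq\frac1{1-\delta}E\sum_{j=a+1}^b\Phi_{b,j}\Delta_j\hat S_j\Delta_j^T\Phi_{b,j}^T\preceq\kappa\rho_bP_b .
$$
Thus $E|Z|_{\hat P_b}^2\le C\rho_b$, which gives the middle term of Eq. (13). ∎

### 4.3 Worst-Case Excess Error

**Theorem 11.** Fix $n,p\ge1$. Let $0<\delta\le\bar\delta$, and let $M\ge1$ and $D\ge0$ be integers. Let $\mathcal W$ be the supremum of $\mathcal E_k$ over all times $k$, all systems that satisfy Assumption 1 and have memory at most $M$, and all tunings with accuracy $\delta$ and delay $D$. Then
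$$
\mathcal W\asymp
\begin{cases}
\delta^2M, & D=0,\\
\delta^2+\delta^4M/D, & D\ge1,\ n\ge2,\\
\delta^2, & D\ge1,\ n=1.
\end{cases}
$$
In the last case, the upper bound holds without any assumption on the memory.

*Proof. Upper bounds.* Given $b\ge1$, let $a$ be the largest index below $b$ with $\sqrt\kappa\,\gamma_{b,a}\le1/2$. Let $a=0$ if there is none. Submultiplicativity gives $b-a\le CM$. Since $u_0=0$, the first term on the right of Eq. (13) is at most $u_a/2$ in both cases.

If $u_b\ge u_a$, Eq. (13) gives $u_b\le u_b/2+C\sqrt\rho+\sqrt{\kappa\rho N}$. Consequently,
$$
u_b^2\le\max\{u_a^2,\ C\delta^2(1+N)\}.
$$
By induction on $b$, any bound $N\le N^*$ that holds for all these windows implies $\mathcal E_b\le C\delta^2(1+N^*)$ for every $b$.

For $D=0$, Lemma 10(i) gives $N^*=CM$. For $D\ge1$, a partition into $\lceil(b-a)/D\rceil$ blocks gives $N^*=C\delta^2(1+M/D)$.

For $D\ge1$ and $n=1$, use blocks of length one. The choice of $a$ implies $\Phi_{b,j}^2P_j/P_b=\gamma_{b,j}^2>1/(4\kappa)$ for $a<j\le b$. By Lemma 9(a,c),
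$$
N=E\sum_{j=a+1}^b\frac{\Delta_jS_j\Delta_j^T}{\hat P_j}
\le\frac{C}{P_b}\,E\sum_{j=a+1}^b\Phi_{b,j}^2\,\Delta_j\hat S_j\Delta_j^T\le C\delta^2,
$$
whatever the length of the window.

*Lower bounds.* An example can be extended to larger $n$ and $p$ by padding $F_k$ and $H_k$ with zeros and adding independent, exactly tuned noises. This changes neither its memory nor its excess error.

The scalar system $F=0$, $H=Q=R=1$ has memory one. The constant tuning $\hat Q=1+\delta$, $\hat R=1-\delta$ gives $d_k=\delta y_k/2$ and $\mathcal E_k=\delta^2$. Thus $\mathcal W\ge\delta^2$ always. This settles the third case, the first case for $M<24$, and the second case for $M<25D$.

For $D=0$ and $M\ge24$, the scalar example of Proposition 7 with $g=24/M$ gives $\mathcal W\ge c\delta^2M$.

For $D\ge1$, $n\ge2$ and $M\ge25D$, put $M'=\lfloor M/D\rfloor-1$. Take the example of Proposition 7 with Rule 1 and $g=24/M'$. Spread its step $k$ over the times $(k-1)D<t\le kD$ as follows.

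- The transition matrix is $F$ at the first of these times and $I$ at the others.
- The measurement matrix is $H$ at the last of these times and zero at the others.
- At each of these times, the process noise CM is $Q/D$ and its estimate is $\hat Q_k/D$.
- The measurement noise CM is $R$. Its estimate is $\hat R_k$ at time $kD$ and $R$ otherwise.

At time $kD$, both the optimal filter and the AKF coincide with those of the original example at time $k$. The estimate $\hat R_k$ uses measurements up to time $(k-1)D$, and $\hat Q_k$ uses measurements up to time $(k-2)D$. The new tuning therefore has delay $D$ and accuracy $\delta$.

Every interval of length $M$ contains $M'$ complete original steps, so the memory is at most $M$. Proposition 7 gives $\mathcal W\ge c\delta^4M'$, and $M'\ge M/(2D)$. Together with $\mathcal W\ge\delta^2$, this completes the proof. ∎

For $n\ge2$ and $D\ge1$, the classical order $\delta^2$ is thus guaranteed exactly when the delay is at least of order $\delta^2M$.

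Recursive estimators use the current measurement but change little in one step. The next result covers this situation. For constant true CMs, the comparison tuning can be the previous estimate.

**Proposition 12.** Let the memory be at most $M$ and let $0<\varepsilon\le\delta$. Let $(\hat Q_k,\hat R_k)$ and $(\check Q_k,\check R_k)$ be tunings of accuracy $\delta$ with the same initial matrix and with delays 0 and 1, respectively. Suppose that $(1-\varepsilon)\check Q_k\preceq\hat Q_k\preceq(1+\varepsilon)\check Q_k$ on every path, and likewise for $\hat R_k$. Then the first tuning satisfies
$$
\mathcal E_k\le C\big(\delta^2+(\delta^4+\varepsilon^2)M\big).
$$
For $n\ge2$, this order cannot be improved under these hypotheses.

*Proof.* Mark the quantities of the second filter with a check, and use the windows $(a,b]$ of the preceding proof. Let $a>0$, $|z|_{\check P_a}=1$ and $\chi=|\check\Phi_{b,a}z|_{\check P_b}$. Since $\check A_j=A_j-\check\Delta_jH_jF_j$,
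$$
\check\Phi_{b,a}z=\Phi_{b,a}z-\sum_{j=a+1}^b\Phi_{b,j}\check\Delta_jH_jF_j\check\Phi_{j-1,a}z .
$$
Eq. (15) and Lemma 9(d) give $\chi\le\frac12+\sqrt{\kappa\rho(1-\chi^2)}$. Hence $\chi\le1-c$ on every path.

As in Eq. (14), the difference $d_k'=\hat x_k-\check x_k$ satisfies $d_0'=0$ and
$$
d_b'=\check\Phi_{b,a}d_a'+\sum_{j=a+1}^b\check\Phi_{b,j}(\hat K_j-\check K_j)\hat\nu_j .
$$
Apply Lemma 9(c) with the realized values of the second tuning in place of the true CMs. The squared $\check P_b$-norm of the sum is then at most $C\varepsilon^2\sum_j|\hat\nu_j|_{\hat S_j}^2$. Its expectation is at most $C\varepsilon^2M$ by Eq. (16) and Theorem 11.

Thus $u_k'=(E|d_k'|_{\check P_k}^2)^{1/2}$ obeys $u_b'\le(1-c)u_a'+C\varepsilon\sqrt M$, and so $u_k'\le C\varepsilon\sqrt M$. Theorem 11 for the second filter completes the upper bound.

For sharpness, apply the lower bounds of Theorem 11 twice. Taking the two tunings equal gives $\delta^2+\delta^4M$. Taking the second tuning exact gives $\varepsilon^2M$. ∎

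### 4.4 Critical Rates without Uniform Observability

Without uniform observability the memory may grow with time. Convergence of the CM estimates is then insufficient, and their rate matters.

**Theorem 13.** Let the system satisfy Assumption 1 and, for some constant $L$,
$$
\gamma_{k,j}\le L\,\frac{j+1}{k+1},\qquad 0\le j\le k. \tag{17}
$$
Let the tuning have accuracy $\delta_k=\delta(k+1)^{-\alpha}$ with $0<\alpha<1$. Then $\tilde P_k\preceq(1+O(k^{-2\alpha}))P_k$ on every path, and
$$
\mathcal E_k=O(k^{1-2\alpha})\quad\text{if }D=0,\qquad\qquad
\mathcal E_k=O(k^{1-4\alpha})\quad\text{if }D\ge1\text{ and }\alpha<\tfrac12 .
$$
There is a single system satisfying Eq. (17), with $n=2$, $p=1$, bounded matrices, $Q=I$ and $R=1$, on which these orders are attained for every such $\alpha$ and $\delta$, with $D=0$ and $D=1$ respectively.

Consequently, for $\alpha>0$, the conclusion $\mathcal E_k\to0$ holds for all such systems and tunings if and only if $\alpha>1/2$ when $D=0$, and if and only if $\alpha>1/4$ when $D=1$.

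*Proof.* Implied constants here may also depend on $L$, $\alpha$ and $\delta$. Since $\delta_j^2-\delta_{j+1}^2\le2\alpha(j+1)^{-2\alpha-1}$, Eqs. (12) and (17) give $\rho_k=O(k^{-2\alpha})$. Lemma 9(b) then bounds $\tilde P_k$.

Lemma 10 with $a=0$ and $b=k$ gives $\mathcal E_k\le C\rho_k(1+N)$. Part (i) allows $N=O(k)$. For $D\ge1$ and $\alpha<1/2$, part (ii) with blocks of length one gives $N\le C\sum_{t\le k}\rho_t=O(k^{1-2\alpha})$. This proves the upper bounds.

For the example, take Eq. (5) with $g_k=64/(k+64)$. This is admissible because $g_{k-1}-g_k=g_{k-1}g_k/64$. By Lemma 4 and Bernoulli's inequality,
$$
\gamma_{k,k-1}^2\le1-\frac4{k+64}\le\Big(\frac{k+63}{k+64}\Big)^4,
\qquad\text{so}\qquad
\gamma_{k,j}\le\Big(\frac{j+64}{k+64}\Big)^2 .
$$
Thus Eq. (17) holds with $L=64$. The normalization of Section 2.1 makes $Q=I$ and $R=1$. The normalized matrices $Q_k^{-1/2}FQ_{k-1}^{1/2}$ and $R_k^{-1/2}HQ_k^{1/2}$ are bounded by Eq. (6), since $F$ is diagonal and $g_{k-1}/g_k\le2$.

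Use the tuning in Eq. (8). Put $\theta=\alpha$ under Rule 0 and $\theta=2\alpha$ under Rule 1, so that $0<\theta<1$. The sequence $\beta_k$ of Lemma 6 decreases and is asymptotic to a positive multiple of $k^{-\theta}$. Summation by parts gives
$$
\sum_{j=3}^{k-1}(\beta_j-\beta_{j+1})j^{5/2}\sim\frac{\theta}{5/2-\theta}\,\beta_kk^{5/2}.
$$
By Eq. (10), $|\mathbf e|_{P_j}\sim\sqrt j/8$. Also $|\Phi_{k,j}\mathbf e|_{P_k}\le\gamma_{k,j}|\mathbf e|_{P_j}$.

In the norm $|\cdot|_{P_k}$, the first term of Eq. (11) is therefore asymptotic to $\beta_k\sqrt k/8$, and the second is $O(k^{-2})$. The sum is at most
$$
\Big(\frac{\theta}{5/2-\theta}+o(1)\Big)\frac{\beta_k\sqrt k}{8}.
$$
Since $\theta/(5/2-\theta)<2/3$, it follows that $|\mu_k|_{P_k}\ge\beta_k\sqrt k/24$ for all large $k$. By Eq. (10), $\mathcal E_k$ is at least a positive multiple of $k^{1-2\theta}$.

The last assertion follows, since accuracy with one exponent implies accuracy with every smaller exponent. ∎

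The normalized system in this proof is uniformly controllable and is observable over any two steps. It fails uniform observability because its slow state enters the output with weight of order $1/k$. For $\alpha<1/4$, Rule 1 gives positive definite estimates that use only past data and converge on every path. The reported prediction covariance is exactly optimal at all times, yet $\mathcal E_k\to\infty$.

## 5 Numerical Example

The time-invariant example has a closed-form bound, so the numbers below are evaluations of a formula and not simulation results. Take $\eta_k\equiv0.1$ and $g\le10^{-2}$ in Eq. (8). The gain is perturbed by 10%. Since $Q\succeq qq^T$ for constant $g$, the estimate $\hat Q_k$ is within 10% of $Q$. The estimate $\hat R_k$ is within 15% of $R$.

Lemma 9(b) with $\delta=0.15$ gives $\tilde P_k\preceq1.032\,P_k$ for every such $g$. The lower bound $\beta^2/g$ on $\liminf_k\mathcal E_k$, rounded down, is as follows.

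| $g$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ | $10^{-8}$ |
|---|---|---|---|---|
| Rule 0 (no delay) | $2.5$ | $254$ | $2.5\times10^4$ | $2.5\times10^6$ |
| Rule 1 (one step of delay) | $0.0004$ | $0.039$ | $3.9$ | $397$ |

Without delay, the bound is large at moderate memory. With delay, it becomes large only when the two time scales are widely separated. The formal covariance detects neither effect.

## 6 Conclusion

The worst-case actual error of an adaptive Kalman filter has been determined, up to constants, for linear Gaussian systems with positive definite CMs and estimates that are accurate on every path. The classical $O(\delta^2)$ mismatch bound extends to delayed estimates for a scalar state. With two states and one sensor it fails for every fixed delay, and the additional term has order $\delta^4M/D$. Under the forgetting condition in Eq. (17), one step of delay lowers the critical convergence exponent of the estimates from $1/2$ to $1/4$.

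The unfavorable tunings were built with knowledge of the true CMs. They show that any stronger guarantee must use more about an estimator than its accuracy and delay, and Proposition 12 identifies one such property. They do not show that the estimator of Ref. [11] performs poorly. Extending the upper bounds to estimates that are accurate only in mean square remains open, as does the sharp dependence on $n$, $p$ and $1-\bar\delta$.

## References

[1] R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82, 1960.

[2] H. Heffes. The effect of erroneous models on the Kalman filter response. *IEEE Transactions on Automatic Control*, 11, 1966.

[3] A. H. Jazwinski. *Stochastic Processes and Filtering Theory*. Academic Press, 1970.

[4] S. Sangsuk-Iam and T. E. Bullock. Analysis of discrete-time Kalman filtering under incorrect noise covariances. *IEEE Transactions on Automatic Control*, 35, 1990.

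[5] Q. Ge, T. Shao, Z. Duan, and C. Wen. Performance analysis of the Kalman filter with mismatched noise covariances. *IEEE Transactions on Automatic Control*, 61, 2016.

[6] P. Bloomfield and G. S. Watson. The inefficiency of least squares. *Biometrika*, 62, 1975.

[7] J. Duník, O. Straka, O. Kost, and J. Havlík. Noise covariance matrices in state-space models: A survey and comparison of estimation methods, Part I. *International Journal of Adaptive Control and Signal Processing*, 31, 2017.

[8] J. Duník, O. Kost, and O. Straka. Design of measurement difference autocovariance method for estimation of process and measurement noise covariances. *Automatica*, 90, 2018.

[9] R. Moghe, R. Zanetti, and M. R. Akella. Adaptive Kalman filter for detectable linear time-invariant systems. *Journal of Guidance, Control, and Dynamics*, 42, 2019.

[10] Y. A. Kutoyants. Hidden AR process and adaptive Kalman filter. arXiv:2304.09531, 2023.

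[11] R. Moghe, M. R. Akella, and R. Zanetti. Riemannian trust-region based adaptive Kalman filter with unknown noise covariance matrices. arXiv:2104.12035, 2021.

[12] Y. Zhen and J. Harlim. Adaptive error covariances estimation methods for ensemble Kalman filters. arXiv:1411.1308, 2014.

[13] S. Bordonaro, P. Willett, and Y. Bar-Shalom. Decorrelated unbiased converted measurement Kalman filter. *IEEE Transactions on Aerospace and Electronic Systems*, 50, 2014.

[14] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *Conference on Learning Theory*, 2023.

[15] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, 2018.

[16] B. D. O. Anderson and J. B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. *SIAM Journal on Control and Optimization*, 19, 1981.

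[17] R. N. Kackar and D. A. Harville. Unbiasedness of two-stage estimation and prediction procedures for mixed linear models. *Communications in Statistics: Theory and Methods*, 10, 1981.

[18] B. Hassibi and T. Kailath. $H^\infty$ bounds for least-squares estimators. *IEEE Transactions on Automatic Control*, 46, 2001.
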